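# On the quality of k-exchange local search for the quadratic assignment problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Angel and Zissimopoulos showed that a 2-exchange local minimum of the Quadratic Assignment Problem of size $n$ costs at most $n/2$ times the average solution, when the matrices are symmetric and nonnegative with zero diagonal. For the same instances, we determine the worst ratio to the average for every $k$-exchange neighborhood, $2\le k\le n$. Up to absolute constant factors it is $\min\{n,\ n^{3/2}/(k\sqrt{\ln n}),\ n^2/k^2\}$. It is exactly $n(n-1)/(4n-6)$ for $k=2$, and it stays asymptotic to $n/4$ as long as $k=o(\sqrt{n/\ln n})$. If the distances satisfy the triangle inequality, the worst ratio has order $n/k$.

*Keywords:* Local search; Quadratic assignment problem; $k$-exchange neighborhood; Average cost

## 1. Introduction

A local search stops at a solution that none of its neighbors improves. One way to judge a neighborhood is to compare the cost $C_{\rm loc}$ of such a solution with the average cost $C_{\rm AV}$ of all solutions. Grover [5] proved that $C_{\rm loc}\le C_{\rm AV}$ for several problems, including the symmetric traveling salesman problem and graph bipartitioning.

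Angel and Zissimopoulos [1] extended this approach to the Quadratic Assignment Problem (QAP) with the 2-exchange neighborhood. Their main theorem is $C_{\rm loc}\le\theta nC_{\rm AV}$, where $\theta\in[1/n,1/2]$ is determined by the row sums of the two matrices. They asked whether this bound is attained, and whether there is a bound in which $n$ does not occur.

Sokol et al. [13] adapted the argument to the bilinear assignment problem and noted that it also applies to the general form of the QAP. For larger exchanges, their guarantee is the one inherited from the 2-exchange. Local optima that are worse than average, even for large neighborhoods, are known for two bipartite quadratic problems [4, 12]. For the QAP itself, average costs around a permutation were studied in [2, 3], and a solution no worse than average can be constructed in polynomial time by other means [6]. To our knowledge, $n/2$ has remained the best guarantee for local minima of the QAP, for 2-exchanges and for larger ones.

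Here we find the order of the best possible guarantee for every exchange size $k$, and we answer both questions of [1]. The bound $\theta nC_{\rm AV}$ can be attained exactly when $\theta\le(n-1)/(4n-6)$. A factor independent of $n$ holds for all $k$-exchange local minima exactly when $k=\Omega(n)$. Section 2 states and proves these results. Section 3 treats metric distances, graph partitioning with unequal parts, and the general form of the problem.

## 2. The Quadratic Assignment Problem

Throughout, $n\ge3$, and $F=(f_{ij})$ and $D=(d_{ij})$ are nonzero, nonnegative, symmetric $n\times n$ matrices with zero diagonal. The QAP [9] asks for a permutation $\pi$ of $V=\{1,\dots,n\}$ that minimizes
$$C(\pi)=\sum_{i<j}f_{ij}d_{\pi(i)\pi(j)} .$$
Write $s(F)$ for the sum of the entries of $F$, and $F_i$ for its $i$th row sum, and likewise for $D$. A uniformly random permutation maps each pair to a uniformly random pair, so
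$$C_{\rm AV}=\frac{s(F)s(D)}{2n(n-1)}. \tag{1}$$

For $2\le k\le n$, the *$k$-exchange neighborhood* of $\pi$ consists of the permutations that differ from $\pi$ in at most $k$ positions. If none of them is cheaper than $\pi$, we call $\pi$ a *$k$-local minimum*. These are exactly the possible outputs of a local search with this neighborhood, for any pivoting rule. Let $\rho(n,k)$ be the supremum of $C(\pi)/C_{\rm AV}$ over all instances of size $n$ and all their $k$-local minima $\pi$.

Put
$$P(\pi)=\sum_jF_jD_{\pi(j)},\qquad \langle F,D\rangle_+=\max_\pi P(\pi),\qquad \theta=\frac{\langle F,D\rangle_+}{s(F)s(D)} .$$
This $\theta$ is the parameter of [1]. We also use the truncated scalar product $\langle F,D\rangle_+^{(r)}$, defined as the maximum over $\pi$ of the sum $P(\pi)$ with its $r$ largest terms deleted. All constants implied by $O$, $\Omega$ and $\Theta$ are absolute.

Our results are as follows.

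**Theorem 1.** *Uniformly for $2\le k\le n$,*
$$\rho(n,k)=\Theta\left(\min\left\{n,\ \frac{n^{3/2}}{k\sqrt{\ln n}},\ \frac{n^2}{k^2}\right\}\right).$$
*Moreover, $\rho(n,2)=n(n-1)/(4n-6)$, and $\rho(n,k)=(1+o(1))\,n/4$ whenever $k=o(\sqrt{n/\ln n})$.*

The minimum is given by the first term for $k\le\sqrt{n/\ln n}$, by the third for $k\ge\sqrt{n\ln n}$, and by the second in between. The next statement follows at once.

**Corollary 1.** *Let $k=k(n)$ and $n\to\infty$. Then $\rho(n,k)=o(n)$ if and only if $k/\sqrt{n/\ln n}\to\infty$. Also, $\rho(n,k)$ is bounded if and only if $n/k$ is bounded.*

**Theorem 2.** *Let $C_{\rm loc}$ be the cost of a $k$-local minimum, and let $r=\lfloor\min\{k,n-1\}/2\rfloor$. Then*
$$C_{\rm loc}\le\min\left\{\theta,\ \frac{n-1}{4n-6}\right\}nC_{\rm AV}, \tag{2}$$
$$C_{\rm loc}\le\frac{\langle F,D\rangle_+^{(r)}+2nC_{\rm AV}}{r}\le16\,\frac{n^2}{k^2}\,C_{\rm AV}. \tag{3}$$
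*For $k=2$ and each value of $\theta$ in $[1/n,(n-1)/(4n-6)]$, some instance has a local minimum that attains (2).*

We prove Theorem 2 first. As in [1, 5], we use the fact that a local minimum costs no more than any average of its neighbors. For (3), the average is taken over moves chosen according to the instance.

When studying a given permutation $\pi$, we may replace $d_{ij}$ by $d_{\pi(i)\pi(j)}$ and so assume that $\pi$ is the identity. We then write $C$ for its cost. Its neighbors are the permutations that move at most $k$ points. Let $\delta_{ij}$ be the change in cost when $\pi(i)$ and $\pi(j)$ are swapped. The identity in the first lemma is Lemma 1 of [1].

**Lemma 1.** *Every permutation $\pi$ satisfies*
$$\sum_{i<j}\delta_{ij}=P(\pi)-2(n-1)C(\pi)\qquad\text{and}\qquad P(\pi)\le C(\pi)+\tfrac14s(F)s(D).$$

**Proof.** Let $\pi$ be the identity, and let $e,e'$ range over the two-element subsets of $V$. Put $R=\sum_{|e\cap e'|=1}f_ed_{e'}$.

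For a given $e$, there are $2(n-2)$ pairs $e'$ with $|e\cap e'|=1$. Each is the image of $e$ under exactly one transposition, and all other transpositions map $e$ to itself. Hence
$$\sum_{i<j}\delta_{ij}=R-2(n-2)C.$$
Both claims now follow from
$$P(\pi)=\sum_{e,e'}|e\cap e'|f_ed_{e'}=2C+R,\qquad C+R\le\sum_{e,e'}f_ed_{e'}=\tfrac14s(F)s(D).\qquad\square$$

For $S\subseteq V$, let $C_S$ be the sum of $f_{ij}d_{ij}$ over the pairs $\{i,j\}$ that meet $S$.

**Lemma 2.** *Suppose that the identity is a $k$-local minimum and that $1\le|S|\le\min\{k,n-1\}/2$. Then*
$$\frac{n-1}{2}\,C_S+|S|\,(C-C_S)\le\sum_{j\notin S}F_jD_j+2nC_{\rm AV}.$$

**Proof.** Put $N=n-|S|$. Choose a uniformly random injection $\varphi:S\to V\setminus S$, and let $\sigma$ swap $i$ and $\varphi(i)$ for every $i\in S$. Since $\sigma$ moves at most $k$ points,
$$C\le\mathbb E\,C(\sigma)=\frac12\sum_{i\ne j}\sum_{a\ne b}f_{ij}d_{ab}\Pr[\sigma(i)=a,\ \sigma(j)=b].$$
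A prescribed transposition is a cycle of $\sigma$ with probability at most $1/N$. Two distinct prescribed transpositions are both cycles of $\sigma$ with probability at most $1/(N(N-1))$. We divide the terms into four groups.

* If $(a,b)=(i,j)$, the probability is zero when $\{i,j\}$ meets $S$, and at most $1-|S|/N$ otherwise. These terms contribute at most $(1-|S|/N)(C-C_S)$.
* If $(a,b)=(j,i)$, the probability is zero unless $\{i,j\}$ meets $S$. These terms contribute at most $C_S/N$.
* If exactly one of $a=i$ and $b=j$ holds, the fixed index must lie outside $S$, and one transposition is prescribed. These terms contribute at most $\frac1N\sum_{j\notin S}F_jD_j$.
* In every other term, two distinct transpositions $(i\,a)$ and $(j\,b)$ are prescribed. These terms contribute at most $s(F)s(D)/(2N(N-1))$.

Adding the four bounds, multiplying by $N$ and rearranging, we obtain
$$(N-1)C_S+|S|(C-C_S)\le\sum_{j\notin S}F_jD_j+\frac{s(F)s(D)}{2(N-1)} .$$
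The lemma follows from $N-1\ge(n-1)/2$ and (1). □

**Lemma 3.** *For $1\le r\le n$, we have $\langle F,D\rangle_+^{(r)}\le \dfrac{s(F)s(D)}{4r}=\dfrac{n(n-1)}{2r}\,C_{\rm AV}$.*

**Proof.** Fix $\pi$, and let $x_1\ge\dots\ge x_n$ be the numbers $\sqrt{F_jD_{\pi(j)}}$. By the Cauchy–Schwarz inequality, their sum is at most $Z=\sqrt{s(F)s(D)}$. Therefore $\sum_{j>r}x_j^2\le x_r(Z-rx_r)\le Z^2/(4r)$. □

**Proof of Theorem 2.** Assume that the local minimum is the identity. All the $\delta_{ij}$ are nonnegative, so Lemma 1 gives
$$2(n-1)C\le\langle F,D\rangle_+\qquad\text{and}\qquad(2n-3)C\le \tfrac14 s(F)s(D).$$
By (1), these two inequalities are (2).

Next apply Lemma 2 to a set $S$ of $r$ indices with the largest products $F_jD_j$. Its left-hand side is at least $rC$, which gives the first inequality of (3). Since $r\ge k/4$, Lemma 3 bounds the middle term of (3) by $(8n^2/k^2+8n/k)C_{\rm AV}$. This gives the second inequality.

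For the last statement, let $d_{12}=d_{21}=1$ be the only nonzero entries of $D$. For $i\ne j$, let $f_{ij}=1$ if $\{i,j\}$ meets $\{1,2\}$, and $f_{ij}=y$ otherwise, where $0\le y\le1$. (Matrices with this block pattern appear, for another purpose, in the "spike" example of [2].) The identity and all transpositions cost $1$, so the identity is a 2-local minimum.

Here $\langle F,D\rangle_+=2(n-1)$, and therefore $\theta nC_{\rm AV}=1$. As $y$ runs through $[0,1]$, the sum $s(F)$ runs from $4n-6$ to $n(n-1)$. Hence $\theta=(n-1)/s(F)$ takes every value in the stated interval. □

Theorem 2 supplies the first and third terms of the minimum in Theorem 1. To obtain the second, we combine Lemma 2 with a swap of two indices whose rows are similar. We find these indices by a random two-coloring, a device that comes from Hansel's lemma [7] and Tuza's set-pair inequality [14]. From now on, $L=\ln n$.

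**Lemma 4.** *If $n$ is large enough and $\sqrt{n/L}\le k\le\sqrt{nL}$, then $\rho(n,k)=O\big(n^{3/2}/(k\sqrt L)\big)$.*

**Proof.** Let the identity be a $k$-local minimum, and scale the matrices so that $s(F)=s(D)=1$. By (1), we must show that $C=O(1/(k\sqrt{nL}))$. Put
$$w_i=F_i+D_i,\qquad c_i=\sum_jf_{ij}d_{ij}.$$
Then $\sum_iw_i=2$, $\sum_ic_i=2C$ and $c_i\le w_i^2$.

Let $p=\lfloor k/4\rfloor$. Choose a set $S$ of size $2p$ that contains $p$ indices with the largest $w_i$ and $p$ indices with the largest $c_i$. For $j\notin S$ we have $w_j\le2/p$, so $\sum_{j\notin S}F_jD_j\le4/p$. Lemma 2 and the choice of $S$ give
$$\sum_{i\in S}c_i\le2C_S=O\Big(\frac1{nk}\Big),\qquad c_j\le\mu:=\frac{2C_S}{p}=O\Big(\frac1{nk^2}\Big)\quad\text{for } j\notin S. \tag{4}$$

Let $K=\lfloor\frac14\log_2n\rfloor$. Call an index $i\notin S$ *exceptional* if $w_i\ge1/(nL)$ and $c_i>8w_i^2/K$. We claim that at most $n/L$ indices are exceptional.

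Suppose not. The interval $[1/(nL),2]$ is covered by $O(L)$ intervals of the form $(w/2,w]$. So there are a number $w\ge1/(nL)$ and a set $X$ of $\Omega(n/L^2)$ exceptional indices with $w/2<w_i\le w$. In particular,
$$c_i>2w^2/K\qquad\text{for } i\in X. \tag{5}$$
For $i\in X$ define
$$A_i=\{l:f_{il}>w/K\},\qquad B_i=\{l:d_{il}>w/K\}.$$
Since $w_i\le w$, we have $|A_i|+|B_i|\le K$.

If $l\in A_i\cap B_i\cap S$, then the pair $\{i,l\}$ contributes more than $w^2/K^2$ to $C_S$. Different $i\in X$ give different pairs. By (4), the number of $i\in X$ with $A_i\cap B_i\cap S\neq\emptyset$ is therefore at most
$$C_SK^2/w^2=O(nL^4/k)=O(\sqrt n\,L^5).$$
Delete these indices from $X$. We still have $|X|=\Omega(n/L^2)$.

Color the elements of $S$ red or blue, independently and uniformly. Let $Y$ be the set of $i\in X$ for which $A_i\cap S$ is entirely red and $B_i\cap S$ is entirely blue. These two sets are disjoint, so each $i\in X$ belongs to $Y$ with probability at least $2^{-K}\ge n^{-1/4}$. Fix a coloring for which $|Y|=\Omega(n^{3/4}/L^2)$, and fix $i\in Y$.

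By the symmetry of the matrices, an index $l\notin S$ belongs to $A_j\cup B_j$ for at most $w_lK/w\le2K/(pw)$ values of $j$. Hence the number of $j\in Y$ for which $A_j\cup B_j$ meets $(A_i\cup B_i)\setminus S$ is at most
$$2K^2/(pw)=O(\sqrt n\,L^4).$$
For large $n$ we can therefore choose $j\in Y\setminus(A_i\cup\{i\})$ that is not one of them. Then
$$A_i\cap B_j=A_j\cap B_i=\emptyset .$$
Indeed, the choice of $j$ excludes common elements outside $S$, and the coloring excludes common elements inside $S$.

It follows that $f_{il}d_{jl}\le(w/K)(f_{il}+d_{jl})$ for every $l$, and the same holds with $i$ and $j$ interchanged. Also $f_{ij}d_{ij}\le w^2/K$, because $j\notin A_i$. Using (5), we get
$$\begin{aligned}\delta_{ij}&=\sum_l(f_{il}d_{jl}+f_{jl}d_{il})+2f_{ij}d_{ij}-c_i-c_j\\&\le\frac wK(w_i+w_j)+\frac{2w^2}{K}-c_i-c_j<0 .\end{aligned}$$
This contradicts local minimality and proves the claim.

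We now bound $\sum_i c_i$. An index $i\notin S$ that is not exceptional has either $c_i\le w_i^2<1/(nL)^2$ or
$$c_i\le\min\{\mu,\ 8w_i^2/K\}\le w_i\sqrt{8\mu/K}.$$
With (4) and the claim, this yields
$$2C\le2C_S+\frac nL\,\mu+\frac1{nL^2}+2\sqrt{\frac{8\mu}{K}}=O\Big(\frac1{nk}+\frac1{Lk^2}+\frac1{nL^2}+\frac1{k\sqrt{nL}}\Big).$$
For $\sqrt{n/L}\le k\le\sqrt{nL}$, none of the first three terms in the last bracket exceeds the fourth. □

We turn to the lower bound. In our instances, the whole cost of the identity comes from a matching common to $F$ and $D$. A few *hubs* make it expensive to move the matched points. The hubs are in turn held in place by *anchors*, which are too numerous for one move to displace.

**Lemma 5.** *Let $u=\lceil4L\rceil$ and $t=16u$. Suppose that $t\le k\le n/50$, and let $m$ be an even integer with $k\le m\le n/2$. Then*
$$\rho(n,k)\ge\frac{n-1}{4}\left(1+6\sqrt{\frac{mt}{n}}+\frac{18k}{\sqrt m}\right)^{-2}.$$

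**Proof.** Choose the following disjoint subsets of $V$:

* a set $M$ of $m$ points;
* a single hub $z$, and a set $H$ of $t$ further hubs;
* for each hub $h\in H\cup\{z\}$, a set $T_h$ of anchors, where $|T_z|=k$ and $|T_h|=\lceil k/u\rceil$ for $h\in H$.

There are at most $17k+t\le18k$ anchors, so at most $m+20k\le n$ points are needed.

To each $a\in M\cup T_z$ we assign a set $Q_a\subseteq H$ in such a way that
$$|Q_a\setminus Q_b|\ge2u\qquad\text{whenever }a\ne b. \tag{6}$$
Such sets exist. If they are chosen independently and uniformly, then $|Q_a\setminus Q_b|$ is binomial with mean $4u$. By Chernoff's bound it is below $2u$ with probability at most $\exp(-u/2)\le n^{-2}$, and there are fewer than $n^2$ ordered pairs $(a,b)$.

For $\nu=1,\dots,4$, define nonempty sets of pairs $E_\nu,E'_\nu$ and a number $\lambda_\nu$ by the following table.

| $\nu$ | $E_\nu$ | $E'_\nu$ | $\lambda_\nu$ |
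|---|---|---|---|
| 1 | a perfect matching of $M$ | the same matching | $1$ |
| 2 | $\{z,i\}$ with $i\in M$ | $\{z,a\}$ with $a\notin M\cup T_z\cup\{z\}$ | $1$ |
| 3 | $\{h,i\}$ with $i\in M$, $h\in Q_i$ | $\{h,a\}$ with $a\in M\cup T_z$, $h\in H\setminus Q_a$ | $1/u$ |
| 4 | $\{h,l\}$ with $h$ a hub, $l\in T_h$ | $\{a,l\}$ with $l\in T_h$ for a hub $h$, and $a\notin\{h,l\}$ | $1$ |

Put $W_\nu=\sqrt{\lambda_\nu|E_\nu||E'_\nu|}$ and $W=\sum_\nu W_\nu$. Writing $\mathbf 1_E$ for the adjacency matrix of $E$, let
$$F=\sum_\nu\frac{W_\nu}{|E_\nu|}\mathbf 1_{E_\nu},\qquad D=\sum_\nu\frac{W_\nu}{|E'_\nu|}\mathbf 1_{E'_\nu}.$$
Then $s(F)=s(D)=2W$. A pair of $E_\nu$ that is mapped to a pair of $E'_\nu$ costs at least $\lambda_\nu$.

The table shows that the sets $E_\nu$ are pairwise disjoint, that the matching is disjoint from $E_2'\cup E_3'\cup E_4'$, and that no pair of $E_2\cup E_3\cup E_4$ lies in any $E'_\nu$. Hence the identity costs exactly $m/2$.

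We check that the identity is a $k$-local minimum. Let $\sigma$ move at most $k$ points, of which $x$ lie in $M$. The pairs of $E_1$ with both ends fixed cost at least $m/2-x$. It suffices to find a further cost of $x$ on $E_2\cup E_3\cup E_4$.

*Case 1: $\sigma$ moves $z$, or moves at least $u$ elements of $H$.* The moved hubs have at least $k$ anchors in total, and at most $k-x$ anchors are moved. So there are at least $x$ pairs $\{h,l\}\in E_4$ with the hub $h$ moved and the anchor $l$ fixed. For each of them $\sigma(h)\notin\{h,l\}$. Its image therefore lies in $E'_4$, and it costs at least $1$.

*Case 2: $\sigma$ fixes $z$ and moves fewer than $u$ elements of $H$.* Take a moved point $i\in M$ and put $a=\sigma(i)$, so that $a\notin\{i,z\}$.

* If $a\notin M\cup T_z$, then $\{z,i\}\in E_2$ is mapped into $E'_2$ and costs at least $1$.
* If $a\in M\cup T_z$, then by (6) at least $u$ hubs $h\in Q_i\setminus Q_a$ are fixed. For each of them, $\{h,i\}\in E_3$ is mapped into $E'_3$ and costs at least $1/u$.

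Thus each of the $x$ moved points of $M$ accounts for a cost of at least $1$, and different points use different pairs.

In both cases $C(\sigma)\ge m/2$, as required. By (1), it follows that
$$\rho(n,k)\ge \frac{mn(n-1)}{4W^2}.$$
Finally,
$$W_1=\frac m2,\qquad W_2\le\sqrt{mn},\qquad W_3\le\sqrt{\frac{mt\cdot2mt}{u}}=m\sqrt{32t},\qquad W_4\le18k\sqrt n .$$
Since $t\ge16$, we have $W_1+W_3\le6m\sqrt t$. Substituting these bounds proves the lemma. □

**Proof of Theorem 1.** Theorem 2 gives $\rho(n,k)\le n(n-1)/(4n-6)$, with equality for $k=2$. Matrices with constant off-diagonal entries show that $\rho(n,k)\ge1$. For the remaining statements we may therefore assume that $n$ is large.

The upper bound follows from (2) when $k\le\sqrt{n/L}$, from (3) when $k\ge\sqrt{nL}$, and from Lemma 4 in between.

For the lower bound, $\rho(n,k)\ge1$ suffices when $k>n/50$. Suppose next that $t\le k\le n/50$, with $t=O(L)$ as in Lemma 5. Let $m$ be the largest even integer not exceeding $\min\{n/2,\ k\sqrt{n/L}\}$. For large $n$, the integer $m$ is at least half of this minimum and at least $k$.

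Put $\kappa=k\sqrt{L/n}$. Then $mt/n=O(\kappa)$ and $k^2/m=O(\kappa+k^2/n)$, so Lemma 5 gives
$$\rho(n,k)\ge\frac{n-1}{4}\Big(1+O\big(\sqrt{\kappa+k^2/n}\big)\Big)^{-2}. \tag{7}$$
The right-hand side is $\Omega(\min\{n,\ n/\kappa,\ n^2/k^2\})$, which is the required order. If $\kappa\to0$, then $k^2/n=\kappa^2/L\to0$ as well, and the right-hand side is $(1-o(1))n/4$.

Lastly, let $k<t$. Every $t$-local minimum is a $k$-local minimum, so (7) gives $\rho(n,k)\ge\rho(n,t)\ge(1-o(1))n/4$. □

**Remark 1.** Deepest descent with 2-exchanges approaches the level $B=\rho(n,2)C_{\rm AV}$ in a number of steps that does not depend on the entries of the matrices. By Lemma 1, the mean of the $\delta_{ij}$ is at most $-(C(\pi)-B)/\rho(n,2)$. Every permutation costs at most $s(F)s(D)/4<2nB$. So for $0<\varepsilon<1$, a cost of at most $(1+\varepsilon)B$ is reached within $\lceil\rho(n,2)\ln(2n/\varepsilon)\rceil$ steps.

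**Remark 2.** Our lower bounds concern local minima of $C$ itself. They can be avoided by descending on a different function, as in the non-oblivious local search of [8]. The changes of $P$ under all transpositions sum to $s(F)s(D)-nP(\pi)$. By Lemma 1, the changes of $\Phi=C+P/n$ therefore sum to $2(n-1)(C_{\rm AV}-C(\pi))$. Hence every 2-exchange local minimum of $\Phi$ satisfies $C(\pi)\le C_{\rm AV}$. This computation is closely related to the decomposition of the cost in [3].

## 3. Applications

We now show how the effect of larger exchanges depends on the class of instances. As before, $r=\lfloor\min\{k,n-1\}/2\rfloor\ge k/4$.

### 3.1. Metric distances

In location problems, $D$ usually satisfies the triangle inequality. In that case the guarantee improves in proportion to $k$, with no threshold.

**Proposition 1.** *If $d_{ij}\le d_{il}+d_{jl}$ for all $i,j,l$, then every $k$-local minimum satisfies*
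$$C_{\rm loc}\le\frac{3}{n-1}\langle F,D\rangle_+^{(r)}+6\,C_{\rm AV}\le12\,\frac nk\,C_{\rm AV}.$$

**Proof.** Let the local minimum be the identity, and let $S$ consist of $r$ indices with the largest products $F_jD_j$. Summing the triangle inequality over $l$ gives $d_{ij}\le(D_i+D_j)/n$. Hence
$$C-C_S\le\frac1n\sum_{j\notin S}F_jD_j\le\frac1n\langle F,D\rangle_+^{(r)}.$$
By Lemma 2,
$$C_S\le\frac2{n-1}\langle F,D\rangle_+^{(r)}+\frac{4n}{n-1}C_{\rm AV}.$$
Adding these bounds proves the first inequality. The second follows from Lemma 3 and $r\ge k/4$. □

The bound of [1] can be written as $\langle F,D\rangle_+/(2(n-1))$. So for metric distances, $k$-exchanges remove the $r$ largest terms of this scalar product, at the price of a constant factor and an additive $6C_{\rm AV}$.

### 3.2. Graph partitioning with unequal parts

Given a graph with nonnegative edge weights $f_{ij}$, we want to divide its vertices into two parts of prescribed sizes so that the weight of the cut is minimum. This is the QAP in which $d_{ij}=1$ if positions $i$ and $j$ lie in different parts, and $d_{ij}=0$ otherwise. This matrix satisfies the triangle inequality, so Proposition 1 applies.

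**Proposition 2.** *For $2\le k\le n-1$, some instance with parts of sizes $k$ and $n-k$ has a $k$-local minimum with $C_{\rm loc}\ge\frac{n-1}{4k}C_{\rm AV}$. Hence the worst ratio over all QAP instances in which $D$ satisfies the triangle inequality is $\Theta(n/k)$, for $2\le k\le n$.*

**Proof.** Let $U$ be the part of size $k$ under the identity. Give weight $2n/k$ to the pairs inside $U$, weight $1$ to the pairs with exactly one end in $U$, and weight $0$ to the others. The identity costs $C=k(n-k)$.

A neighbor exchanges $y\le k/2$ vertices of $U$ with $y$ vertices outside $U$. This removes weight $y(n-2y)\le yn$ from the cut and adds weight $y(k-y)\cdot2n/k\ge yn$. So the identity is a $k$-local minimum.

Since $s(F)\le4kn$ and $s(D)=2C$, equation (1) gives $C_{\rm AV}\le4kC/(n-1)$. The second statement follows from Proposition 1, using the trivial lower bound $1$ when $k=n$. □

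### 3.3. The general form of the problem

In the symmetric version of Lawler's formulation [10], the cost is $C(\pi)=\sum_eq(e,\pi(e))$, where $e$ ranges over the pairs of $V$. We take $q$ nonnegative and not identically zero. The QAP of Section 2 is the case $q(e,e')=f_ed_{e'}$; see [11] for a survey. The improvement for large $k$ in Theorem 1 depends on this product form.

**Proposition 3.** *For the general form and $2\le k\le2n/3$, the worst ratio $C_{\rm loc}/C_{\rm AV}$ over $k$-local minima lies between $n/8$ and $n(n-1)/(4n-6)$.*

**Proof.** Let the identity be a local minimum, and put $R=\sum_{|e\cap e'|=1}q(e,e')$. The counting in Lemma 1 gives $R\ge2(n-2)C$ and $C+R\le\sum_{e,e'}q(e,e')=\binom n2C_{\rm AV}$. This proves the upper bound.

For the lower bound we use a cost that is invariant under conjugation, like the extremal functions of [2]. Let $q(e,e)=1$, let $q(e,e')=2$ if $|e\cap e'|=1$, and let $q(e,e')=0$ otherwise. The identity costs $\binom n2$, and $C_{\rm AV}=4n-7$. A permutation that moves $x\le2n/3$ points costs at least
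$$\binom{n-x}2+2x(n-x)=\binom n2+x(n-x)-\binom x2\ge\binom n2 .$$
So the identity is a $k$-local minimum, and its ratio is $n(n-1)/(8n-14)\ge n/8$. □

## 4. Conclusions

For symmetric nonnegative instances with zero diagonal, the factor $n/2$ of [1] can be replaced by $n(n-1)/(4n-6)$, and this is optimal for 2-exchanges. Exchanges of size $o(\sqrt{n/\ln n})$ do not improve even the leading constant. Beyond $\sqrt{n/\ln n}$, the worst ratio decreases like $1/k$ until $k$ reaches $\sqrt{n\ln n}$, and like $1/k^2$ afterwards. Under the triangle inequality it decreases like $1/k$ throughout.

We have not determined the leading constant when $k$ is of order $\sqrt{n/\ln n}$ or larger, nor an exact formula for any fixed $k\ge3$. The instances of Lemma 5 use weights of very different sizes, and we do not know the worst ratio for general $k$ when both matrices have entries in $\{0,1\}$.
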